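# On the Capacity Region of Two-User MIMO Interference Channels under Orthogonal Scrambling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-user real Gaussian multiple-input multiple-output (MIMO) interference channel is considered, with arbitrary fixed matrices known to all terminals. One user's signal is scrambled: each frame of $T$ channel uses is multiplied, along time, by an independent uniformly distributed orthogonal matrix that the decoders know and the encoders do not. As $T$ grows, the capacity region is shown to converge to the Han–Kobayashi region of the unscrambled channel with Gaussian inputs and coded time sharing. No condition is placed on the ranks, strengths or ordering of the matrices. On the unscrambled channel, the same region is exactly what independent codebooks can achieve when one of them is drawn from an ensemble invariant under rotations of long frames. The capacity region without this restriction is not determined.

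## I. Introduction

In an interference channel (IC), each receiver wants one message and hears the signals of several transmitters. The capacity region of the scalar two-user Gaussian IC is known under strong interference [2]–[4]. The sum-rate capacity is known under noisy interference [5]–[7], a regime recently enlarged in [8], and the corner points were settled in [9].

For the remaining channels the standard scheme is that of Han and Kobayashi (HK) [4], [10] with Gaussian inputs. It is within one bit of capacity [11], and in the scalar case temporally correlated Gaussian inputs do not improve it [12]. Non-Gaussian perturbations can help at fixed powers [13], [14]. Wydaeghe [15] recently gave an example in which they beat Gaussian HK coding even with time sharing and power control. This raises the question of what a pair of codes must do to beat Gaussian HK coding.

We study this question for the MIMO IC
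$$y_1=H_1x_1+H_2x_2+z_1,\qquad y_2=H_3x_1+H_4x_2+z_2. \tag{1}$$
Here $x_j\in\mathbb R^{t_j}$, the noises are standard Gaussian, and $H_1,\dots,H_4$ are arbitrary real matrices known everywhere. A codeword $X_j$ consists of $n$ frames $X_{j,i}\in\mathbb R^{t_j\times T}$ with $\sum_i\|X_{j,i}\|_F^2\le nTP_j$.

In the *scrambled channel*, user 2 transmits $X_{2,i}O_i$:
$$Y_{1,i}=H_1X_{1,i}+H_2X_{2,i}O_i+Z_{1,i},\qquad Y_{2,i}=H_3X_{1,i}+H_4X_{2,i}O_i+Z_{2,i}. \tag{2}$$
The $O_i$ are independent Haar-distributed $T\times T$ orthogonal matrices. Both decoders know them, and neither encoder depends on them. Multiplying by $O_i^T$ shows that it does not matter which user is scrambled. The users can still beamform, zero-force, coordinate powers from frame to frame, and decode each other's messages. What they lose is the alignment of their waveforms inside a frame.

Shang, Chen, Kramer and Poor [1] found the capacity region of (1) for invertible matrices with $H_2^TH_2\succeq H_4^TH_4$ and $H_3^TH_3\succeq H_1^TH_1$. They also found the sum-rate capacity for noisy interference, and for one-sided and mixed channels whose Gram matrices are comparable. These conditions were relaxed in [16]–[18]. For general matrices, the capacity region is known within a constant gap [19], [20]. Exact regions for restricted codes were obtained for point-to-point Gaussian codes [21] and for symbolwise independent superposition ensembles [22]. Both of these works fix the structure of the codebooks.

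We show that the capacity region of (2) tends to the Gaussian HK region of (1) as $T\to\infty$, for all matrices and powers, with no assumption on the structure of either codebook. In this sense, every gain over Gaussian HK coding comes from aligning the two users' waveforms.

Section II states the results and Section III proves them. Section IV gives two examples, and Section V concludes. We use the following notation.

- $\mathbf I$ is the identity matrix, $|A|$ the determinant, and $\preceq$ the positive semidefinite order.
- $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm.
- $\mathsf H$, $h$ and $I$ denote entropy, differential entropy and mutual information, in nats.
- $C$ denotes constants that depend only on the channel matrices and the powers.

## II. Main Results

Let $(S_1,K_1,S_2,K_2)$ be a finitely valued random tuple of matrices with $0\preceq K_j\preceq S_j$ and $\mathbb E\operatorname{tr}S_j\le P_j$. These are the total and private covariances. Put
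$$f_1(A,B)=\frac12\,\mathbb E\log\frac{|\mathbf I+H_1AH_1^T+H_2BH_2^T|}{|\mathbf I+H_2K_2H_2^T|},\qquad f_2(A,B)=\frac12\,\mathbb E\log\frac{|\mathbf I+H_4AH_4^T+H_3BH_3^T|}{|\mathbf I+H_3K_1H_3^T|},$$
and, for $\{j,k\}=\{1,2\}$,
$$a_j=f_j(K_j,K_k),\quad d_j=f_j(S_j,K_k),\quad e_j=f_j(K_j,S_k),\quad g_j=f_j(S_j,S_k).$$
The *Gaussian HK region* $\mathcal G$ is the closure of the set of nonnegative pairs that satisfy, for some such tuple,
$$\begin{gathered}R_1\le d_1,\qquad R_2\le d_2,\qquad R_1+R_2\le\min\{g_1+a_2,\ g_2+a_1,\ e_1+e_2\},\\ 2R_1+R_2\le g_1+a_1+e_2,\qquad R_1+2R_2\le g_2+a_2+e_1.\end{gathered} \tag{3}$$
Let $\mathcal C_T$ be the capacity region of (2) per channel use, under vanishing average error probability.

**Theorem 1.** *For all $H_1,\dots,H_4$ and $P_1,P_2$ there is a constant $C$ such that, for every frame length $T$,*
$$\mathcal G\subseteq\mathcal C_T\subseteq\mathcal G+[0,CT^{-1/25}]^2 .$$

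*Remark 1:* The numbers of antennas and the signal-to-noise ratios are fixed and arbitrary. The Gram matrices compared in [1] need not be ordered and need not commute. The exponent $1/25$ has not been optimized.

The next result concerns the unscrambled channel. An *ensemble* is a pair of independent random codebooks that obey the power constraints and are known to both decoders. It is *$T$-isotropic* if the law of codebook 2 is unchanged whenever one frame of all its codewords is multiplied on the right by a fixed orthogonal matrix.

**Theorem 2.** *On the channel (1), consider the rate pairs achieved with vanishing average error probability by sequences of $T$-isotropic ensembles with $T\to\infty$. The closure of this set is $\mathcal G$.*

In Theorem 2, codebook 1 and the decoders are arbitrary. Codebook 2 may be Gaussian, spherical, a superposition of any number of such layers, or a randomly rotated copy of any code, for example a lattice code.

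The converse rests on the following inequality, which involves only random signs.

**Theorem 3.** *Let $u=(u_1,\dots,u_m)$ and $b=(b_1,\dots,b_m)$ be finitely valued sequences of vectors in $\mathbb R^r$. Let $z,w$ be standard Gaussian and let $\epsilon_1,\dots,\epsilon_m$ be uniform signs, with $u,b,z,w,\epsilon_1,\dots,\epsilon_m$ independent. Put $s=b+z$. For fixed matrices $J_k\succeq0$, let $\xi_k$ be the positive part of the largest eigenvalue of $\mathbf I-\operatorname{Cov}(b_k|s)-J_k$. Then*
$$I\big(u;(\epsilon_ku_k+s_k)_k\,\big|\,\epsilon\big)\le I\big(u;(J_k^{1/2}u_k+w_k)_k\big)+\frac12\sum_k\sqrt{\mathbb E\|u_k\|^4\;\mathbb E\,\xi_k^2}. \tag{4}$$

*Remark 2:* The mean of $\mathbf I-\operatorname{Cov}(b_k|s)$ is the $k$th diagonal block of the Fisher information matrix of $s$. When these matrices concentrate, (4) says that $s$ is at least as harmful as memoryless Gaussian noise with the same Fisher information blocks, whatever the desired code is. This Gaussian noise supplies the private covariance in the converse.

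## III. Proof of the Main Results

### A. Preliminaries

We call $Ax+z$, with $z$ standard Gaussian, an observation of $x$ with *Gram matrix* $A^TA$. Observations with equal Gram matrices are equivalent. Gram matrices of observations with independent noises add.

**Lemma 1** ([23], [24]). *Let a finitely valued $x$ be observed with Gram matrix $\Gamma(\lambda)$, a smooth function of $\lambda$. Let $\Sigma$ be the posterior covariance and $I(\lambda)$ the mutual information. Then*
$$\dot I=\tfrac12\mathbb E\operatorname{tr}(\dot\Gamma\Sigma),\qquad \ddot I=\tfrac12\mathbb E\big[\operatorname{tr}(\ddot\Gamma\Sigma)-\operatorname{tr}(\dot\Gamma\Sigma\dot\Gamma\Sigma)\big].$$

**Lemma 2.** *If $x,x'\in\mathbb R^m$ are square integrable and $z$ is an independent standard Gaussian vector, then $h(x+z)-h(x'+z)\le\sqrt{m\,\mathbb E\|x-x'\|^2}$.*

This is the HWI inequality [25] for Lebesgue measure, since $x'+z$ has Fisher information at most $m$. Continuity of this kind was first used for the IC in [9].

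For $B\succeq0$ define $\phi_B(D)=D(\mathbf I+BD)^{-1}$. It maps the convex set of symmetric $D$ with $\mathbf I+B^{1/2}DB^{1/2}\succ0$ onto the convex set of symmetric $N$ with $B^{1/2}NB^{1/2}\prec\mathbf I$. Its inverse is $N\mapsto N(\mathbf I-BN)^{-1}$. Direct multiplication gives
$$\mathbf I-B\phi_B(D)=(\mathbf I+BD)^{-1},\qquad \phi_B(D)-\phi_B(D^0)=(\mathbf I+D^0B)^{-1}(D-D^0)(\mathbf I+BD)^{-1}. \tag{5}$$
The differential of $\phi_B$ is therefore a congruence, so $\phi_B$ and its inverse preserve $\preceq$.

Let $X=(X_1,\dots,X_n)$ be finitely valued, with $X_i\in\mathbb R^{t\times T}$ and $S_i=\mathbb E[X_iX_i^T]/T$. For a sequence $\Gamma=(\Gamma_i)$ of positive semidefinite matrices, let $V_\Gamma$ observe each column of $X_i$ with Gram matrix $\Gamma_i$. With $\hat X=\mathbb E[X|V_\Gamma]$, define
$$F(\Gamma)=\tfrac1T I(X;V_\Gamma),\qquad M_i(\Gamma)=\tfrac1T\mathbb E\big[(X_i-\hat X_i)(X_i-\hat X_i)^T\big].$$
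Order relations between sequences hold frame by frame. By Lemma 1, $\nabla_{\Gamma_i}F=M_i/2$. Comparison with linear estimators gives, for $D\succeq0$,
$$M_i(\Gamma+D)\preceq\phi_{D_i}(M_i(\Gamma))\preceq M_i(\Gamma)\preceq\phi_{\Gamma_i}(S_i). \tag{6}$$

**Lemma 3.** *Suppose that $D\succeq0$, or that $-\Gamma\preceq D\preceq0$. Then each $\mathbf I+M_i(\Gamma)D_i$ has positive eigenvalues, and*
$$F(\Gamma+D)-F(\Gamma)\le\tfrac12\sum_i\log|\mathbf I+M_i(\Gamma)D_i|.$$

Lemma 3 is a form of the single-crossing property of the minimum mean-square error [26]. The next lemma removes the requirement that the new Gram matrices be comparable with $\Gamma$. Its proof adapts channel enhancement [27].

**Lemma 4.** *Let $\Gamma\succeq0$ and $0\preceq\Gamma'\preceq\Gamma''$. There is a finitely valued random sequence $(B_i)$ with $0\preceq B_i\preceq M_i(\Gamma)$ such that, for both $\Theta=\Gamma'$ and $\Theta=\Gamma''$,*
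$$F(\Theta)-F(\Gamma)\le\tfrac12\,\mathbb E\sum_i\log|\mathbf I+B_i(\Theta_i-\Gamma_i)|.$$

The next lemma makes posterior covariances concentrate, uniformly in $n$. It borrows two ideas from spin-glass theory: adding a weak Gaussian side channel [28], and obtaining concentration at the optimizer of a penalized problem [29].

**Lemma 5.** *Let $L\succeq0$ and $1\le\beta\le T$, and suppose that $\|X_i\|_F^2\le\beta T$ for all $i$. There are a finitely valued $Q$, jointly distributed with $X$, and matrices $\Gamma_i=\Gamma_i(Q)$ with $L\preceq\Gamma_i\preceq L+\mathbf I/\beta$, such that:*

*(a) $\mathsf H(Q)\le C\beta n\sqrt T$;*

*(b) $\|X_iX_i^T/T-S_i\|\le CT^{-1/2}$ almost surely;*

*(c) $\sum_i\mathbb E\|\operatorname{Cov}(X_io\,|\,V_\Gamma,Q,o)-M_i(\Gamma)\|\le C\beta^2nT^{-1/4}$.*

*Here $S_i$ and $M_i$ are computed from the law of $X$ given $Q$, the vector $o$ is independent and uniform on the unit sphere of $\mathbb R^T$, and $C$ depends only on $t$ and $L$.*

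For independent, finitely valued inputs to (2) that obey the power constraints, put $\rho_j=I(X_j;Y_j|O)/(nT)$. Then
$$nT\rho_1=I(X_1,X_2;Y_1|O)-I(X_2;H_2X_2+Z_1). \tag{7}$$

**Lemma 6.** *Let $\beta\ge1$. If each user replaces its frames of energy above $\beta T$ by zero, then each $\rho_j$ changes by at most $C\,(T^{-1}+\beta^{-1}\log(1+\beta))$.*

Lemmas 3–6 are proved in the Appendix.

### B. Proof of Theorem 1

For achievability, regard (2) as a memoryless IC whose letter is a frame and whose outputs include $O_i$. Apply the HK theorem in the form of [10], with input costs, using $(S_1,K_1,S_2,K_2)$ as the time-sharing variable. Let the common and private signals have independent columns with laws $\mathcal N(0,S_j-K_j)$ and $\mathcal N(0,K_j)$. Rotation leaves their joint law unchanged, so the mutual informations in [10] are $Ta_j,Td_j,Te_j,Tg_j$. Hence $\mathcal G\subseteq\mathcal C_T$.

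For the converse we prove that, for every $n$ and every pair of codebooks with uniform messages,
$$(\rho_1,\rho_2)\in\mathcal G+[0,CT^{-1/25}]^2. \tag{8}$$
Fano's inequality then gives the theorem. By enlarging $C$ we may assume $T\ge\max(t_1,t_2)$.

Set $\beta=T^{1/24}$, so that $\beta^2T^{-1/8}=1/\beta$. Write $x\lesssim y$ for $x\le y+CT^{-1/25}$. By Lemma 6 we may assume that every frame has energy at most $\beta T$.

**Step 1: conditioning.** Apply Lemma 5 separately to $X_1$ with $L_1=H_3^TH_3$ and to $X_2$ with $L_2=H_2^TH_2$. This gives $Q_j$ and $\Gamma_j$, with $(X_1,Q_1)$ independent of $(X_2,Q_2)$. Put $Q=(Q_1,Q_2)$. The quantities $F_j$, $S_{j,i}$ and $M_{j,i}=M_{j,i}(\Gamma_j)$ refer to the law of $X_j$ given $Q_j$.

Let $m_j=\mathbb EF_j(\Gamma_j)/n$. Conditioning on $Q_2$ cannot increase the last term of (7), and $\nabla_{\Gamma_i}F_2\preceq S_{2,i}/2$. Hence
$$\frac{I(X_2;H_2X_2+Z_1)}{nT}\ge\frac1n\mathbb EF_2(L_2,\dots,L_2)\ge m_2-\frac{P_2}{2\beta}. \tag{9}$$

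Define
$$J_i=\mathbf I-H_2M_{2,i}H_2^T,\qquad \Gamma_i''=H_1^TJ_iH_1,\qquad \Gamma_i'=H_1^T(\mathbf I+H_2S_{2,i}H_2^T)^{-1}H_1.$$
For any $K\succeq0$, the Woodbury identity gives
$$\mathbf I-H_2\,\phi_{L_2}(K)\,H_2^T=(\mathbf I+H_2KH_2^T)^{-1}. \tag{10}$$
By (6), $M_{2,i}\preceq\phi_{L_2}(S_{2,i})$. Therefore $J_i\succ0$ and $\Gamma'\preceq\Gamma''$.

**Step 2: the first bound at receiver 1.** We claim that
$$\rho_1\lesssim\tfrac1n\mathbb EF_1(\Gamma''). \tag{11}$$
Generate $O_i$ as $O_i''\Xi_iO_i'^T$, where $O_i',O_i''$ are Haar, $\Xi_i$ is a diagonal matrix of uniform signs, and all are independent. Reveal these factors and $Q$ to receiver 1. Also reveal an observation $V$ of $X_2$ with Gram matrices $\Gamma_{2,i}-L_2$. All of this side information except $Q_1$ is independent of $(X_1,Q_1)$, so
$$nT\rho_1\le\mathsf H(Q_1)+I(X_1;Y_1|Q,V,O',O'',\Xi).$$

Multiplying $Y_{1,i}$ on the right by $O_i'\Xi_i$ gives
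$$H_1X_{1,i}O_i'\Xi_i+H_2X_{2,i}O_i''+\text{standard Gaussian noise}.$$
Condition on $(Q,V,O',O'')$ and apply Theorem 3. The $u_k$ are the columns of the $H_1X_{1,i}O_i'$, the $b_k$ are the columns of the $H_2X_{2,i}O_i''$, and every column of frame $i$ uses $J_i$. The main term of (4) is then $TF_1(\Gamma'')$.

A column of a Haar matrix is uniform on the sphere, so $\mathbb E\|u_k\|^4\le C\beta^2$. The pair $(s,V)$ is an observation of $X_2$ with Gram matrices $\Gamma_2$. Also $\xi_k\le1$. Lemma 5(c) therefore gives
$$\sum_k\mathbb E\,\xi_k^2\le\sum_k\mathbb E\,\xi_k\le C\beta^2nT^{3/4}.$$
By the Cauchy–Schwarz inequality, the averaged error term in (4) is at most $C\beta^2nT^{7/8}$. Together with Lemma 5(a), this proves (11).

**Step 3: the second bound at receiver 1.** We claim that
$$\rho_1+m_2\lesssim\frac1n\,\mathbb E\Big[F_1(\Gamma')+\frac12\sum_i\log|\mathbf I+H_2S_{2,i}H_2^T|\Big]. \tag{12}$$
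Start from $I(X_1,X_2;Y_1|O)\le\mathsf H(Q)+h(Y_1|Q)-h(Z_1)$.

Let $W_i$ be independent standard Gaussian $t_2\times T$ matrices, and put $U_i=(W_iW_i^T)^{-1/2}W_i$. Given $X_2$, the matrices $X_{2,i}O_i$ have the same joint law as $(X_{2,i}X_{2,i}^T)^{1/2}U_i$. We compare them with $S_{2,i}^{1/2}W_i=S_{2,i}^{1/2}(W_iW_i^T)^{1/2}U_i$. Use Lemma 5(b), the inequality $\|A^{1/2}-B^{1/2}\|^2\le\|A-B\|$, and
$$\mathbb E\|(W_iW_i^T)^{1/2}-\sqrt T\,\mathbf I\|_F^2\le\mathbb E\|W_iW_i^T-T\mathbf I\|_F^2/T=t_2(t_2+1).$$
These give
$$\sum_i\mathbb E\|(X_{2,i}X_{2,i}^T)^{1/2}U_i-S_{2,i}^{1/2}W_i\|_F^2\le C\beta n\sqrt T.$$

By Lemma 2, replacing $X_{2,i}O_i$ by $S_{2,i}^{1/2}W_i$ lowers $h(Y_1|Q)$ by at most $C\sqrt\beta\,nT^{3/4}$. After the replacement the interference is Gaussian, and $h(Y_1|Q)-h(Z_1)$ equals $nT$ times the right side of (12). Now (12) follows from (7) and (9).

**Step 4: the private covariances.** For each value of $Q$, apply Lemma 4 to $F_1$ with $\Gamma_1,\Gamma',\Gamma''$, and call the result $(B_{1,i})$. Exchanging the users in Steps 1–3 gives $(B_{2,i})$ in the same way. Draw the two sequences independently given $Q$, and put
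$$K_{j,i}=\phi_{L_j}^{-1}(B_{j,i}).$$
Since $0\preceq B_{j,i}\preceq M_{j,i}\preceq\phi_{L_j}(S_{j,i})$, we have $0\preceq K_{j,i}\preceq S_{j,i}$.

Choose $i$ uniformly at random and drop it from the notation. This produces an admissible tuple $(S_1,K_1,S_2,K_2)$. Define
$$c_j=m_j-\tfrac12\mathbb E\log|\mathbf I+K_jL_j|.$$

Because $\Gamma_1\succeq L_1$,
$$|\mathbf I+B_1(\Theta-\Gamma_1)|\le|\mathbf I+B_1(\Theta-L_1)|=\frac{|\mathbf I+K_1\Theta|}{|\mathbf I+K_1L_1|}.$$
Lemma 3 at $\Gamma=0$ and Lemma 4 now give, for $\Theta\in\{\Gamma',\Gamma''\}$,
$$\tfrac1n\mathbb EF_1(\Theta)\le\min\Big\{\tfrac12\mathbb E\log|\mathbf I+S_1\Theta|,\ \ c_1+\tfrac12\mathbb E\log|\mathbf I+K_1\Theta|\Big\}. \tag{13}$$
Moreover, $B_2\preceq M_2$ and (10) give $\Gamma''\preceq H_1^T(\mathbf I+H_2K_2H_2^T)^{-1}H_1$. Substituting (13) into (11) and (12), and doing the same at receiver 2, we obtain for $\{j,k\}=\{1,2\}$
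$$\rho_j\lesssim d_j,\qquad\rho_j\lesssim a_j+c_j,\qquad\rho_j+c_k\lesssim g_j,\qquad\rho_j+c_k\lesssim e_j+c_j. \tag{14}$$

**Step 5: elimination.** Each inequality in (3) is a sum of at most three inequalities from (14) in which $c_1$ and $c_2$ cancel. For example, the second and third for $j=1$ and the fourth for $j=2$ add to $2\rho_1+\rho_2\lesssim g_1+a_1+e_2$.

Thus $(\rho_1,\rho_2)$ violates no inequality in (3) by more than $\varepsilon=CT^{-1/25}$. The right sides of (3) are nonnegative, so $((\rho_1-\varepsilon)^+,(\rho_2-\varepsilon)^+)\in\mathcal G$. This proves (8). ∎

### C. Proof of Theorem 2

Take a code for (2) and absorb the scrambler into codebook 2. The result is a $T$-isotropic ensemble for (1) with the same error probability. By Theorem 1 and a diagonal choice of $T$ and $n$, the closure in the theorem contains $\mathcal G$.

Conversely, scrambling codebook 2 of a $T$-isotropic ensemble does not change the joint law of the codebooks. With optimal decoders, the ensemble therefore has the same average error probabilities on (2) as on (1). Some pair of codebooks has a sum of error probabilities on (2) no larger than the average. Apply Fano's inequality and (8), which holds for every $n$, and let $T\to\infty$. The rate pair lies in $\mathcal G$. ∎

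### D. Proof of Theorem 3

For $\lambda\in[-1,1]^m$, let $\Omega_\lambda$ consist of the observations
$$s_k+\lambda_ku_k,\qquad\sqrt{1-\lambda_k^2}\,J_k^{1/2}u_k+w_k,\qquad k=1,\dots,m.$$
Put $\Psi(\lambda)=I(u;\Omega_\lambda)=I(u,b;\Omega_\lambda)-I(b;s)$. The two mutual informations in (4) are $\mathbb E\Psi(\epsilon)$ and $\Psi(0)$.

Fix $k$ and let $N=\mathbf I-J_k$. The pair $(u_k,b_k)$ is observed with Gram matrix
$$\Gamma(\lambda_k)=\begin{pmatrix}J_k+\lambda_k^2N&\lambda_k\mathbf I\\ \lambda_k\mathbf I&\mathbf I\end{pmatrix}.$$
The quadratic form of $\dot\Gamma$ is $2u_k^Tp$, where $p=b_k+\lambda_kNu_k$. Let $\Sigma_{uu},\Sigma_{up},\Sigma_{pp}$ be the blocks of the covariance of $(u_k,p)$ given $\Omega_\lambda$. Lemma 1 gives
$$\partial_k^2\Psi=\mathbb E\big[\operatorname{tr}(\Sigma_{uu}N)-\operatorname{tr}(\Sigma_{uu}\Sigma_{pp})-\operatorname{tr}(\Sigma_{up}^2)\big].$$

Let $q=\mathbb E[p|u,\Omega_\lambda]$. The pair $(u,\Omega_\lambda)$ is equivalent to $(u,s,w)$, and $(u,w)$ is independent of $(b,s)$. The law of total covariance gives
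$$\Sigma_{up}=\Sigma_{uq},\qquad\Sigma_{pp}=\Sigma_{qq}+\mathbb E[\operatorname{Cov}(b_k|s)\,|\,\Omega_\lambda].$$
If $\Sigma$ is the covariance of $(u_k,q)$ given $\Omega_\lambda$, then
$$\operatorname{tr}(\Sigma_{uu}\Sigma_{qq})+\operatorname{tr}(\Sigma_{uq}^2)=\frac12\left\|\Sigma^{1/2}\begin{pmatrix}0&\mathbf I\\ \mathbf I&0\end{pmatrix}\Sigma^{1/2}\right\|_F^2\ge0.$$
Consequently
$$\partial_k^2\Psi\le\mathbb E\operatorname{tr}\big[\Sigma_{uu}(N-\operatorname{Cov}(b_k|s))\big]\le\mathbb E[\xi_k\operatorname{tr}\Sigma_{uu}]\le\sqrt{\mathbb E\|u_k\|^4\,\mathbb E\,\xi_k^2}=:\delta_k.$$
The last step uses the Cauchy–Schwarz and Jensen inequalities.

This bound holds for every $\lambda$. Hence the average of $\Psi$ over $\lambda_k=\pm1$ exceeds its value at $\lambda_k=0$ by at most $\delta_k/2$, whatever the other coordinates are. Applying this for $k=1,\dots,m$ in turn gives (4). ∎

## IV. Examples

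*One-sided interference.* Let $H_3=0$. Then $K_1=S_1$ is optimal, and (3) reduces to $R_1\le d_1$, $R_2\le d_2$ and $R_1+R_2\le g_1+a_2$. The sum-rate capacity of the scrambled channel therefore tends to
$$\sup\ \min\{d_1+d_2,\ g_1+a_2\}.$$
The choices $K_2=S_2$ and $K_2=0$ give the weak- and strong-interference expressions of [1, Theorem 3]. The formula here also covers the case in which $H_2^TH_2-H_4^TH_4$ is indefinite.

*A channel on which alignment helps.* Let $H_1=H_4=1$, $H_2=H_3=1/\sqrt2$, $P_1=512000$ and $P_2=6400$. The ensemble of [15] achieves a rate pair outside $\mathcal G$. Its layers have independent symbols with even densities, so it is $1$-isotropic, and $\mathcal C_1\ne\mathcal G$. The gap in Theorem 1 therefore cannot be zero for every $T$, and the condition $T\to\infty$ in Theorem 2 cannot be dropped.

## V. Conclusion

Under orthogonal scrambling over long frames, Gaussian HK coding is asymptotically optimal for every two-user real Gaussian MIMO IC. The converse replaces the interference by two Gaussian noises, one matching its covariance and one matching its Fisher information, and reads the private covariances off the codes' estimation errors. How much waveform alignment can gain on the unscrambled channel is not determined here.

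## Appendix

### A. Proof of Lemma 3

Write $M_i=M_i(\Gamma)$. For $D\succeq0$, (6) gives
$$F(\Gamma+D)-F(\Gamma)\le\tfrac12\sum_i\int_0^1\operatorname{tr}\big[D_i\,\phi_{\lambda D_i}(M_i)\big]d\lambda=\tfrac12\sum_i\log|\mathbf I+M_iD_i|.$$

For $D\preceq0$, put $A_\lambda=(-D_i)^{1/2}M_i(\Gamma+\lambda D)(-D_i)^{1/2}$. Applying (6) at $\Gamma+\lambda D$ gives $A_0\preceq A_\lambda(\mathbf I+\lambda A_\lambda)^{-1}$. Hence $\mathbf I-\lambda A_0\succeq(\mathbf I+\lambda A_\lambda)^{-1}\succ0$, and so $A_\lambda\succeq A_0(\mathbf I-\lambda A_0)^{-1}$. Frame $i$ contributes
$$-\tfrac12\int_0^1\operatorname{tr}A_\lambda\,d\lambda\le\tfrac12\log|\mathbf I-A_0|=\tfrac12\log|\mathbf I+M_iD_i|$$
to $F(\Gamma+D)-F(\Gamma)$. ∎

### B. Proof of Lemma 4

Let $D'=\Gamma'-\Gamma$ and $D''=\Gamma''-\Gamma$. By the separation theorem in $\mathbb R^2$ and continuity in $\mu$, it suffices to prove for each $\mu\in(0,1)$, with $\bar\mu=1-\mu$, that
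$$\mu F(\Gamma')+\bar\mu F(\Gamma'')-F(\Gamma)\le\tfrac12\sum_i\max_{0\preceq B\preceq\bar M_i}\big\{\mu\log|\mathbf I+BD_i'|+\bar\mu\log|\mathbf I+BD_i''|\big\} \tag{15}$$
for $\bar M_i=M_i(\Gamma)$. We prove it for $\bar M_i=M_i(\Gamma)+\eta\mathbf I$ and let $\eta\downarrow0$. By (6), $\Gamma_i^{1/2}\bar M_i\Gamma_i^{1/2}\prec\mathbf I$ for small $\eta$. Thus $D_i'$ and $D_i''$ lie in the domain of $\phi_B$ for every feasible $B$.

Work in one frame and omit $i$. Let $B$ be a maximizer, and put $N'=\phi_B(D')\preceq N''=\phi_B(D'')$. The feasible set has an interior point, so the Karush–Kuhn–Tucker conditions give $\Lambda_1,\Lambda_2\succeq0$ with
$$\mu N'+\bar\mu N''+\Lambda_1=\Lambda_2,\qquad B\Lambda_1=0,\qquad(\bar M-B)\Lambda_2=0.$$
Put $N^+=N''+\Lambda_1/\bar\mu$. Then $\Lambda_2=\mu N'+\bar\mu N^+$ and $N'\preceq\Lambda_2\preceq N^+$. Also $B^{1/2}N^+B^{1/2}=B^{1/2}N''B^{1/2}\prec\mathbf I$.

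We may therefore define $D^0=\phi_B^{-1}(\Lambda_2)$ and $D^+=\phi_B^{-1}(N^+)$. Monotonicity, (5) and the slackness conditions give
$$D^0\succeq0,\quad D'\preceq D^0\preceq D^+,\quad D''\preceq D^+,\quad\bar MD^0=BD^0,\quad|\mathbf I+BD^+|=|\mathbf I+BD''|.$$

Do this in every frame. Lemma 3 at $\Gamma$ gives
$$F(\Gamma+D^0)-F(\Gamma)\le\tfrac12\sum_i\log|\mathbf I+\bar M_iD_i^0|=\tfrac12\sum_i\log|\mathbf I+B_iD_i^0|. \tag{16}$$
Since $F(\Gamma'')\le F(\Gamma+D^+)$, Lemma 3 at $\Gamma+D^0$ gives
$$\mu F(\Gamma')+\bar\mu F(\Gamma'')-F(\Gamma+D^0)\le\tfrac12\sum_i\chi_i\big(M_i(\Gamma+D^0)\big), \tag{17}$$
where
$$\chi(M)=\mu\log|\mathbf I+M(D'-D^0)|+\bar\mu\log|\mathbf I+M(D^+-D^0)|.$$

Both differences are semidefinite. Hence $\chi$ is concave on the set of $M\succeq0$ for which all eigenvalues of $M(D^0-D')$ are below one. This set contains $M_i(\Gamma+D^0)$ by Lemma 3. It also contains
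$$M^0=(\mathbf I+BD^0)^{-1}B=B^{1/2}(\mathbf I+B^{1/2}D^0B^{1/2})^{-1}B^{1/2},$$
because $\mathbf I+B^{1/2}D'B^{1/2}\succ0$.

For any $D$ we have $\mathbf I+M^0(D-D^0)=(\mathbf I+BD^0)^{-1}(\mathbf I+BD)$. With (5), this gives
$$\nabla\chi(M^0)=(\mathbf I+D^0B)\,(\mu N'+\bar\mu N^+-\Lambda_2)\,(\mathbf I+BD^0)=0.$$
Therefore
$$\chi\le\chi(M^0)=\mu\log|\mathbf I+BD'|+\bar\mu\log|\mathbf I+BD''|-\log|\mathbf I+BD^0|.$$
Adding (16) and (17) proves (15). ∎

### C. Proof of Lemma 5

Let $Q_0$ list the entries of all the $X_iX_i^T/T$, rounded down to multiples of $T^{-1/2}$. Then $\mathsf H(Q_0)\le Cn\sqrt T$, and (b) holds for every $Q$ that determines $Q_0$. For a finitely valued $Q$ of this kind, let $F_Q$ refer to the law of $X$ given $Q$, and define
$$\mathcal L(Q)=T\,\mathbb E\min_{\Delta\succeq0}\Big[F_Q(L+\Delta)+\frac{\beta^2}2\sum_i\|\Delta_i-\mathbf I/\beta\|_F^2\Big]+\sqrt T\,\mathsf H(Q).$$
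Choose $Q$ with $\mathcal L(Q)\le\inf\mathcal L+1$. Since $\mathcal L(Q_0)\le C\beta nT$, (a) follows.

For each value of $Q$, take a minimizer $\Delta$, and put $\Gamma=L+\Delta$ and $M_i=M_i(\Gamma)$. The gradient of the bracket in $\Delta_i$ is $M_i/2+\beta^2\Delta_i-\beta\mathbf I$. As $M_i\preceq\beta\mathbf I$, its quadratic form would be negative on a null vector of $\Delta_i$. Hence $\Delta_i\succ0$ and the gradient vanishes:
$$\beta^2(\Delta_i-\mathbf I/\beta)=-M_i/2. \tag{18}$$
In particular, $\Delta_i\preceq\mathbf I/\beta$.

*Fluctuations due to $o$.* Let $\Phi_i$ be the $tT\times tT$ covariance of $X_i$ given $(V_\Gamma,Q)$. Lemma 1 and the second-order optimality condition in the direction $\mathbf I$ give $\mathbb E\|\Phi_i\|_F^2\le2t\beta^2T$.

The entries of $\operatorname{Cov}(X_io|V_\Gamma,Q,o)$ have the form $o^TAo$, where $A$ is a $T\times T$ block of $\Phi_i$. Over $o$, such a form has mean $\operatorname{tr}A/T$ and variance at most $2\|A\|_F^2/T^2$. Let $\bar\Phi_i$ be the $t\times t$ matrix of these means. Then $\mathbb E[\bar\Phi_i|Q]=M_i$ and
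$$\mathbb E\|\operatorname{Cov}(X_io|V_\Gamma,Q,o)-\bar\Phi_i\|\le C\beta T^{-1/2}. \tag{19}$$

*Fluctuations of $\bar\Phi_i$.* Fix a unit vector $v\in\mathbb R^t$. Put $\theta=T^{-1/4}$ and
$$\sigma_i=\mathbf 1\{v^T\bar\Phi_iv<v^TM_iv\}.$$
We test the near-optimality of $Q$ against $Q'=(Q,\sigma)$ with $\Delta_i'=\Delta_i+\theta\sigma_ivv^T$. The observation defining $F_{Q'}$ uses fresh noise, whereas $\sigma$ depends on the noise in $V_\Gamma$. The following comparison accounts for this.

Fix the value of $Q$. For $\tau\in\{0,1\}^n$, let $V'_\tau$ be an additional observation with Gram matrices $\theta\tau_ivv^T$. Write $(V_\Gamma,V'_\tau)=A_\tau X+\zeta$, where $A_\tau$ is linear and the standard Gaussian noise $\zeta$ is the same for all $\tau$. If $\pi$ is the law of $X$, the information density is
$$\imath_\tau(x,\zeta)=-\log\sum_{x'}\pi(x')\exp\Big(-\langle\zeta,A_\tau(x-x')\rangle-\tfrac12\|A_\tau(x-x')\|^2\Big).$$
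It is $C\sqrt{\beta nT}$-Lipschitz in $\zeta$. Let $\bar\imath_\tau(x)$ be its mean over $\zeta$. Gaussian concentration and the maximal inequality for $2^n$ sub-Gaussian variables give
$$\mathbb E\max_\tau\big[\bar\imath_\tau(X)-\imath_\tau(X,\zeta)\big]\le Cn\sqrt{\beta T}.$$

Mutual information is at most the average divergence from any fixed output law. Hence
$$T\,\mathbb EF_{Q'}(L+\Delta')\le\mathbb E\,\bar\imath_\sigma(X)\le\mathbb E\,\imath_\sigma(X,\zeta)+Cn\sqrt{\beta T}.$$
Since $\sigma$ is a function of $V_\Gamma$,
$$\mathbb E\,\imath_\sigma(X,\zeta)=I(X;V_\Gamma)+I(X;V'_\sigma|V_\Gamma)\le TF_Q(\Gamma)+\frac{T\theta}2\,\mathbb E\sum_i\sigma_i\,v^T\bar\Phi_iv.$$

By (18), the penalty in frame $i$ increases by at most $-\theta\sigma_iv^TM_iv/2+\beta^2\theta^2/2$. Also $\mathsf H(Q')\le\mathsf H(Q)+n\log2$. Averaging over $Q$ gives
$$-1\le\mathcal L(Q')-\mathcal L(Q)\le-\frac{T\theta}2\sum_i\mathbb E\big(v^T(M_i-\bar\Phi_i)v\big)^++C\beta^2n\sqrt T.$$
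Each $v^T(M_i-\bar\Phi_i)v$ has mean zero, so the sum of their mean absolute values is at most $C\beta^2nT^{-1/4}$.

Let $v$ range over the coordinate vectors and their normalized pairwise sums. This gives $\sum_i\mathbb E\|\bar\Phi_i-M_i\|\le C\beta^2nT^{-1/4}$. With (19), (c) follows. ∎

### D. Proof of Lemma 6

Let $X=(X_1,X_2)$, and let $\mathcal J$ be the set of frames altered by at least one user. It is a function of $X$, has entropy at most $n\log2$, and contains at most $n(P_1+P_2)/\beta$ frames. By the chain rule,
$$0\le I(X;Y_1|O)-I(X;Y_{1,\mathcal J^c}|O,\mathcal J)\le n\log2+I(X;Y_{1,\mathcal J}|O,\mathcal J).$$
The last term involves at most $CnT/\beta$ real observations with total signal energy at most $CnT$. It is therefore at most $CnT\beta^{-1}\log(1+\beta)$.

The same bounds hold for the output of the altered inputs, and the term $I(X;Y_{1,\mathcal J^c}|O,\mathcal J)$ is the same in both cases. This bounds the change in the first term of (7). Setting $X_1=0$ bounds the change in the second. Receiver 2 is treated in the same way. ∎

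## References

[1] X. Shang, B. Chen, G. Kramer and H. V. Poor, "On the capacity of MIMO interference channels," arXiv:0807.1543, 2008.

[2] A. B. Carleial, "A case where interference does not reduce capacity," *IEEE Trans. Inf. Theory*, 1975.

[3] H. Sato, "The capacity of the Gaussian interference channel under strong interference," *IEEE Trans. Inf. Theory*, 1981.

[4] T. S. Han and K. Kobayashi, "A new achievable rate region for the interference channel," *IEEE Trans. Inf. Theory*, 1981.

[5] X. Shang, G. Kramer and B. Chen, "A new outer bound and the noisy-interference sum-rate capacity for Gaussian interference channels," *IEEE Trans. Inf. Theory*, 2009.

[6] A. S. Motahari and A. K. Khandani, "Capacity bounds for the Gaussian interference channel," *IEEE Trans. Inf. Theory*, 2009.

[7] V. S. Annapureddy and V. V. Veeravalli, "Gaussian interference networks: Sum capacity in the low-interference regime and new outer bounds on the capacity region," *IEEE Trans. Inf. Theory*, 2009.

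[8] S. Tan and S. A. Jafar, "An exact universal noisy-interference region in reduced parameters for the two-user Gaussian interference channel," arXiv:2612.33640, 2026.

[9] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, 2016.

[10] H.-F. Chong, M. Motani, H. K. Garg and H. El Gamal, "On the Han–Kobayashi region for the interference channel," *IEEE Trans. Inf. Theory*, 2008.

[11] R. H. Etkin, D. N. C. Tse and H. Wang, "Gaussian interference channel capacity to within one bit," *IEEE Trans. Inf. Theory*, 2008.

[12] C. Nair and D. Ng, "Invariance of the Han–Kobayashi region with respect to temporally-correlated Gaussian inputs," *IEEE Trans. Inf. Theory*, 2019.

[13] E. Abbe and L. Zheng, "A coordinate system for Gaussian networks," *IEEE Trans. Inf. Theory*, 2012.

[14] J. Liu, "Stability of the Gaussian stationary point in the Han–Kobayashi region for Z-interference channels," arXiv:2209.00163, 2022.

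[15] R. Wydaeghe, "A counterexample to the conjectured optimality of Gaussian Han–Kobayashi coding," arXiv:2612.24778, 2026.

[16] X. Shang, B. Chen, G. Kramer and H. V. Poor, "Capacity regions and sum-rate capacities of vector Gaussian interference channels," arXiv:0907.0472, 2009.

[17] V. S. Annapureddy and V. V. Veeravalli, "Sum capacity of MIMO interference channels in the low interference regime," arXiv:0909.2074, 2009.

[18] X. Shang and H. V. Poor, "Capacity region of vector Gaussian interference channels with generally strong interference," arXiv:1108.1136, and "Noisy-interference sum-rate capacity for vector Gaussian interference channels," arXiv:1108.0870, 2011.

[19] E. Telatar and D. Tse, "Bounds on the capacity region of a class of interference channels," *Proc. IEEE ISIT*, 2007.

[20] S. Karmakar and M. K. Varanasi, "The capacity region of the MIMO interference channel and its reciprocity to within a constant gap," arXiv:1102.0267, 2011.

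[21] F. Baccelli, A. El Gamal and D. N. C. Tse, "Interference networks with point-to-point codes," *IEEE Trans. Inf. Theory*, 2011.

[22] B. Bandemer, A. El Gamal and Y.-H. Kim, "Optimal achievable rates for interference networks with random codes," *IEEE Trans. Inf. Theory*, 2015.

[23] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, 2009.

[24] G. Reeves, H. D. Pfister and A. Dytso, "Mutual information as a function of matrix SNR for linear Gaussian channels," *Proc. IEEE ISIT*, 2018.

[25] F. Otto and C. Villani, "Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality," *J. Funct. Anal.*, 2000.

[26] R. Bustin, M. Payaró, D. P. Palomar and S. Shamai, "On MMSE crossing properties and implications in parallel vector Gaussian channels," *IEEE Trans. Inf. Theory*, 2013.

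[27] H. Weingarten, Y. Steinberg and S. Shamai, "The capacity region of the Gaussian multiple-input multiple-output broadcast channel," *IEEE Trans. Inf. Theory*, 2006.

[28] J. Barbier and N. Macris, "The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference," *Probab. Theory Relat. Fields*, 2019.

[29] J.-C. Mourrat, "Nonconvex interactions in mean-field spin glass models," *Probab. Math. Phys.*, 2021.
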